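# Boosting versus Covering for Every Choice of Weak Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano and Warmuth showed that AdaBoost can need $\Omega(k^2\log m)$ iterations on $m$ examples labeled by a $k$-literal disjunction. In their construction an adversary supplies poor weak hypotheses, although a perfect one is available. We remove the adversary. We give example sets that are covered by $k$ literals and on which AdaBoost is this slow for *every* sequence of weak hypotheses and every schedule of learning rates in $[0,1]$. This includes the greedy choice, for which they gave only experiments.

We also find the leading constant. With the best possible choices, the worst-case number of steps until consistency is $(2+o(1))k^2\ln\max\{\sqrt m,m/k\}$ as $k\to\infty$, uniformly in $m>k$. For training error $\varepsilon$, our lower bound is asymptotically twice the earlier one and is tight. Finally, we show that when weak hypotheses are chosen by smallest error, the factor $k^2$ is needed by every black-box booster that keeps the two labels balanced, and we determine how much imbalance removes it.

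## 1 Introduction

AdaBoost [FS97, SS99] builds a linear combination of weak hypotheses one step at a time. Suppose that $m$ examples are labeled by a disjunction of $k$ literals, and that the weak hypotheses are the literals and the constants. Then $O(k^2\log m)$ steps give a consistent hypothesis. Greedy set covering needs only $O(k\log m)$ literals, because it uses the fact that the literals of the target are *one-sided*: they never predict $+1$ on a negative example.

Hatano and Warmuth [HW03] showed that InfoBoost [Asl00] matches the covering bound, while AdaBoost need not. Their lower bound is stated for *AdaBoost with Bias*, whose iterations consist of a step on a literal followed by a step on a constant. They construct an initial distribution and a sequence of literals for which about $\frac{k^2}{2}\ln\frac1\varepsilon$ iterations are needed to reach error below $\varepsilon$. However, one literal in their pool is consistent with all examples, so a greedy weak learner finishes at once. For the greedy choice they report experiments. This leaves open whether a good weak learner can make AdaBoost as fast as covering.

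The other results we know of do not decide this. Hatano and Watanabe [HW04] extended the upper bound for InfoBoost to $r$-of-$k$ functions. The general lower bounds for boosting [Fre95, KY99, NWVZ13, AGHM21] show that a small set of hypotheses from the weak learner cannot achieve the required error or margin. Here $k$ literals and a constant suffice. Mukherjee, Rudin and Schapire [MRS13] give lower bounds for arbitrary coordinate descent, but for the exponential loss on non-separable data. Bressan et al. [B+25, B+26] characterize which guarantees on false positives and false negatives can be boosted at all.

We show that no weak learner closes the gap. Throughout, $k\ge2$, $m>k$, $\frac1m\le\varepsilon\le\frac12$, and

$$\ell:=\operatorname{median}\left\{\tfrac12\ln\tfrac1\varepsilon,\ \ln\tfrac mk,\ \ln\tfrac1\varepsilon\right\}.$$

We construct $m$ examples on only $k$ variables such that, starting from the uniform distribution, every run of AdaBoost needs

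$$2k^2\ell-O\!\left(k\ell+k^2\ln(2+\ell)\right)$$

steps to reach error below $\varepsilon$. Covering takes at most $k$ steps on these examples. Conversely, with a suitable choice of hypotheses, $2k(k+1)(\ell+2)$ steps always suffice. For $m\ge k/\varepsilon$ this raises the bound of [HW03] from about $\frac{k^2}2\ln\frac1\varepsilon$ iterations for one sequence of hypotheses to about $k^2\ln\frac1\varepsilon$ iterations for all sequences.

We first rewrite the update for one-sided hypotheses. We then prove the lower bound and the matching upper bound. In the last section we fix the weak learner and allow other updates.

## 2 Updating the weights with one-sided hypotheses

The examples $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_m,y_m)$ have $\pm1$ valued coordinates and labels, and may repeat. The pool consists of all variables, their negations and the two constants. A *run* starts with $H_0=0$. At step $t$ it picks any $h_t$ from the pool and any learning rate $\eta_t\in[0,1]$, and updates as follows:

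$$\textbf{AdaBoost: }\quad H_t=H_{t-1}+\alpha_th_t,\qquad \alpha_t=\frac{\eta_t}2\ln\frac{1-\mathrm{err}_t}{\mathrm{err}_t}.$$

Here $\mathrm{err}_t$ is the error of $h_t$ under $D_t(i)\propto e^{-y_iH_{t-1}(\boldsymbol x_i)}$. The choices may be made with full knowledge of the examples. Plain AdaBoost has $\eta_t=1$, and $T$ iterations of AdaBoost with Bias form a run of $2T$ steps. Example $i$ is *correct* at time $t$ if $y_iH_t(\boldsymbol x_i)>0$. The *error* is the fraction of examples that are not correct. A run that picks a consistent hypothesis stops.

The loss $L_t=\sum_ie^{-y_iH_t(\boldsymbol x_i)}$ starts at $m$ and bounds the number of mistakes. The choice $\eta_t=1$ minimizes it along $h_t$, so by convexity it never increases.

Negating $h_t$ does not change $\alpha_th_t$. Suppose that, up to negation, all chosen hypotheses are one-sided. Such a hypothesis *covers* the examples on which it is $+1$, and the constant $-1$ covers nothing. Then $H_t$ has a common value $b_t$ on the $n\ge1$ negative examples. Define the *weight* of example $i$ as $e^{b_t-y_iH_t(\boldsymbol x_i)}$, so that all weights start at $1$. Let $\nu=ne^{2b_t}$ be the total negative weight and $U$ the total positive weight. Then

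$$L=\sqrt{n/\nu}\,(\nu+U),\tag{1}$$

$$\text{the negatives are correct iff }\nu<n,\qquad\text{a positive of weight }w\text{ is correct iff }w^2<\nu/n.\tag{2}$$

Figure 1 shows a step on a hypothesis that covers weight $u$. Primes denote values after the step.

| | negatives | covered positives | other positives |
|---|---|---|---|
| before | $\nu$ | $u$ | $U-u$ |
| after | $\nu'=\nu/\xi$ | $u'=u/\xi$ | $U'-u'=U-u$ |

**Figure 1:** One step. The factor $\xi=e^{2\alpha_t}$ lies between $1$ and $\frac{\nu+u}{U-u}$, and equals the latter when $\eta_t=1$.

Call the step a *down* step if $\xi>1$ and an *up* step if $\xi<1$. The range of $\xi$ gives

$$\nu'+u'\ge U'-u'\ \text{ after a down step},\qquad \nu'+u'\le U'-u'\ \text{ after an up step}.\tag{3}$$

Once $\nu\le U$ holds, it holds for the rest of the run. For an up step this follows from (3). For a down step, write the inequality as $\nu-u\le U-u$. The right side is positive and unchanged, and the left side is divided by $\xi>1$.

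## 3 Lower bounds of AdaBoost for every choice of weak hypotheses

Our example sets are *block sets* (Figure 2), labeled by $X_1\vee\dots\vee X_k$. Block $j$ consists of $a_j\ge1$ copies of the instance in which only $X_j$ is $+1$. The $n$ negative examples are $-1$ in every coordinate.

| $X_1$ | $X_2$ | $\cdots$ | $X_k$ | label | copies |
|---|---|---|---|---|---|
| $+$ | $-$ | $\cdots$ | $-$ | $+$ | $a_1$ |
| $-$ | $+$ | $\cdots$ | $-$ | $+$ | $a_2$ |
| | | $\ddots$ | | | $\vdots$ |
| $-$ | $-$ | $\cdots$ | $+$ | $+$ | $a_k$ |
| $-$ | $-$ | $\cdots$ | $-$ | $-$ | $n$ |

**Figure 2:** A block set.

Up to negation, every step uses some $X_j$ with $0\le j\le k$, where $X_0$ is the constant $-1$. So Section 2 applies to every run. Let $u_j(t)$ be the weight of block $j$ at time $t$, and put $u_0=0$.

A single step can change the weights greatly, and a run may raise some weights to prepare large steps later. We show that the weights nevertheless fall slowly. The proof counts only decreases below the smallest value reached so far.

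**Proposition 1.** *Suppose $\nu_\tau\le U_\tau$, and let $J$ be a set of $K\ge7$ blocks, each of weight at least $a>0$ at time $\tau$. Then for all $t\ge\tau$,*

$$\sum_{j\in J}u_j(t)\ \ge\ Ka\exp\left(-\frac{t-\tau+1}{K(K-6)}\right).$$

*Proof.* Let $v_j(s)=\min\{a,u_j(\tau),\dots,u_j(s)\}$ and $V_s=\sum_{j\in J}v_j(s)$. Then $V_\tau=Ka$, and it suffices to bound $\Delta=\ln(V_\tau/V_t)$. Step $s$ changes at most one $v_j$ with $j\in J$, dividing it by some $\theta_s\ge1$. Put $\theta_s=1$ if none changes. The AM–GM inequality gives $\Delta\le\frac1K\sum_{s=\tau+1}^t\ln\theta_s$. Hence

$$\Delta=2\Delta-\Delta\le\sum_{s=\tau+1}^tg_s,\qquad\text{where } g_s=\frac2K\ln\theta_s-\ln\frac{V_{s-1}}{V_s}.$$

Let $q_s=\frac{U_s-\nu_s}{2U_s}\ge0$ and $z_s=\min\{Kq_s,2\}$. We claim that

$$K(K-6)\,g_s\le1+(1-z_{s-1})^2-(1-z_s)^2.\tag{4}$$

Summing (4) gives $K(K-6)\Delta\le t-\tau+1$, as required.

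The right side of (4) is nonnegative, so assume $g_s>0$ and drop the time index. Then $\theta>1$. Thus the step is a down step on some $j\in J$, with $v_j'=u_j'$ and $\theta\le\xi$. Put $p=u_j'/U'$. By $V'\le U'$ and Bernoulli's inequality,

$$V/V'=1+(\theta-1)u_j'/V'\ge1+(\theta-1)p\ge\theta^p.$$

So $g\le(\frac2K-p)\ln\theta$, which forces $p<\frac2K$. Also $q'\le p$ by (3).

From $\nu=\xi\nu'$ and $U=(1+(\xi-1)p)U'$ we get $(1-2q)(1+(\xi-1)p)=\xi(1-2q')$, that is,

$$(\xi-1)\bigl[1-2q'-(1-2q)p\bigr]=2(q'-q).$$

The bracket is at least $1-3p>1-\frac6K>0$. Hence $q<q'<\frac2K$, so $z=Kq$ and $z'=Kq'$. Moreover $\ln\theta\le\xi-1\le\frac{2(z'-z)}{K-6}$. Since $\frac2K-p\le\frac{2-z'}K$, we conclude that

$$K(K-6)\,g\le2(2-z')(z'-z)=1+(1-z)^2-(1-z')^2-(1-z'+z)^2.$$

This proves (4). $\square$

Next we show that the negative weight cannot fall far below the positive weights. A step on $X_j$ with learning rate $1$ would change $\nu$ to

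$$\nu^{(j)}=\frac{\nu\,(U-u_j)}{\nu+u_j}.$$

Let $\mu=\min\{\nu,\nu^{(0)},\dots,\nu^{(k)}\}$.

**Proposition 2.** *Suppose that at all times in $[\tau,T]$, the positive weight outside any two blocks is at least $W$. Then $\nu_t\ge\mu_t\ge\min\{\mu_\tau,W/2\}$ for $\tau\le t\le T$.*

*Proof.* We show that a step on $X_j$ gives $\mu'\ge\min\{\mu,W/2\}$. The step leaves $\nu^{(j)}$ unchanged, and $\nu'$ lies between $\nu$ and $\nu^{(j)}$. So $\nu'\ge\mu$.

Now let $i\ne j$. An up step increases $\nu$, fixes $u_i$ and does not decrease $U-u_i$, so it does not decrease $\nu^{(i)}$. For a down step, let $R=U'-u_i'-u_j'\ge W$. By (3), $u_i'\le\nu'+u_j'-R$. So the new value of $\nu^{(i)}$ is

$$\frac{\nu'(u_j'+R)}{\nu'+u_i'}\ \ge\ \frac{\nu'(u_j'+R)}{2\nu'+u_j'-R}.$$

If $\nu'\le R$, the right side is at least $\nu'$. If $\nu'>R$, its numerator is at least $\frac R2(2\nu'+u_j')$, so it is at least $R/2$. $\square$

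These two propositions already give the order $k^2\log m$.

**Theorem 3.** *Consider a block set with $k\ge9$ blocks, each of size $a$ or $a+1$, where $a\ge1$. If a run makes the negatives correct at time $T$, then*

$$T+1>(k-2)(k-8)\ln\frac{(k-2)a}{2n}.$$

*Proof.* We may assume $(k-2)a>2n$. Initially $U-2u_j\ge(k-2)a-1\ge n$ for all $j$, so $\mu_0=n$ and $\nu_0\le U_0$. Apply Proposition 1 with $\tau=0$ to each set of $k-2$ blocks. It shows that Proposition 2 holds with

$$W=(k-2)a\exp\left(-\frac{T+1}{(k-2)(k-8)}\right).$$

By (2) we have $\nu_T<n$, and therefore $W<2n$. $\square$

With $a=n=1$, just $k+1$ examples force $(1-o(1))k^2\ln k$ steps. For large $m$ we can double the constant by making some positive examples rare instead. This needs a bound on how fast light blocks can lose weight.

**Proposition 4.** *Suppose $\nu_\tau\le U_\tau$, and that $U\ge M>0$ and $U-u_j\ge W>0$ for all $j$ at all times in $[\tau,T]$. Then for every set $J$ of blocks and $\tau\le t\le T$,*

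$$\sum_{j\in J}\frac1{u_j(t)}\le\sum_{j\in J}\frac1{u_j(\tau)}+\frac{3|J|}W+\frac{4T}M.$$

*Proof.* Only a down step on $X_j$ increases $1/u_j$. Since $\nu\le U$, such a step gives

$$\frac1{u_j'}\le\frac{U+u_j}{u_j(U-u_j)}=\frac1{u_j}+\frac2{U-u_j}.$$

If $u_j\le U/2$, the increase is at most $4/M$. Otherwise the new value itself is at most $3/(U-u_j)\le3/W$. Hence $1/u_j(t)\le\max\{1/u_j(\tau),3/W\}+4T_j/M$, where $T_j$ is the number of steps on $X_j$ up to time $T$. Sum over $j\in J$. $\square$

We can now prove the main result.

**Theorem 5.** *For all $k\ge2$, $m>k$ and $\frac1m\le\varepsilon\le\frac12$, there are $m$ examples in $\{\pm1\}^k$, labeled by $X_1\vee\dots\vee X_k$, on which every run needs at least*

$$2k^2\ell-O\!\left(k\ell+k^2\ln(2+\ell)\right)$$

*steps to reach error below $\varepsilon$. The implied constant is absolute.*

*Proof.* We may assume that $k$ and $\ell$ exceed any fixed constant, since otherwise the bound is trivial. Let $\lambda=\ln\min\{1/\varepsilon,m/k\}$, so that $\ell=\max\{\frac12\ln\frac1\varepsilon,\lambda\}$.

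**Case 1: $\ell=\frac12\ln\frac1\varepsilon$.** Take $n=\lceil\varepsilon m\rceil\le2\varepsilon m$ negatives. Divide the other examples as evenly as possible into $k'=\min\{k,m-n\}\ge(1-2\varepsilon)k$ blocks. Any unused variable is $-1$ on all examples and duplicates $X_0$. The smallest block size $a$ is at least $\frac{m-n}{2k'}$, so $(k'-2)a\ge m/4$. Error below $\varepsilon$ at time $T$ requires correct negatives. By Theorem 3,

$$T+1>(k^2-4\varepsilon k^2-10k)\ln\frac1{16\varepsilon}=2k^2\ell-O(k\ell+k^2).$$

**Case 2: $\ell=\lambda$.** Let $r=360+\lceil k/\lambda\rceil$ and $K=k-r\ge k/2$. Take $r$ *small* blocks of size $c=\lceil2\varepsilon m/r\rceil$ and $K$ *large* blocks of size $a=\lfloor m/(4K)\rfloor$. The remaining $n$ examples are negative. Since $\varepsilon$ and $k/m$ are at most $e^{-\lambda}$,

$$rc\le3me^{-\lambda},\qquad m/5\le Ka\le m/4,\qquad n\ge2m/3.$$

Suppose a run has error below $\varepsilon$ at time $T$. We may assume $T\le2k^2\lambda$. Let $G$ be the set of small blocks that are correct at time $T$. Then $|G|>r/2$. Put $\sigma=\sqrt{n/\nu_T}$. By (2),

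$$c/u_j(T)>\sigma\qquad\text{for all }j\in G.\tag{5}$$

We will deduce that $U$ must at some time be as small as about $me^{-2\lambda}$.

*The initial phase.* While $\nu>U$, no step is an up step. So up to and including the first time at which $\nu\le U$,

$$\prod_{j=1}^k\frac{a_j}{u_j(t)}\le\frac n{\nu_t},\qquad\text{and every factor is at least }1.\tag{6}$$

If (6) held at time $T$, then (5) for two blocks of $G$ would contradict it. Hence there is a first time $\tau<T$ with $\nu_\tau\le U_\tau$.

Let $\rho=n/\nu_\tau$. By (6) and AM–GM over the large blocks, $U_\tau\ge\frac m5\rho^{-1/K}$. By (1), $\sqrt\rho\,U_\tau\le m$. So $\rho^{1/2-1/K}\le5$, which gives $\rho\le30$ for $K\ge40$. Using (6) again,

$$\nu_\tau\ge\frac m{45},\qquad u_j(\tau)\ge\frac a{30}\ \text{ for each large block }j,\qquad\sum_{j\in G}\left(\frac c{u_j(\tau)}-1\right)\le30.\tag{7}$$

*The weights stay comparable.* Let $M\le m$ be the minimum of $U$ over the times in $[\tau,T]$. Let $W$ be the minimum, over these times and all pairs of blocks, of the positive weight outside the pair. At the time when $W$ is attained, some set $J$ of $K-2$ large blocks has total weight at most $W$. By Cauchy–Schwarz, Proposition 4 and (7),

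$$\frac{(K-2)^2}W\le\sum_{j\in J}\frac1{u_j}\le\frac{30K}a+\frac{3K}W+\frac{4T}M\le\frac{3K}W+\frac{(150+32\lambda)K^2}M.$$

As $(K-2)^2-3K\ge K^2/2$ and $\lambda\ge9$, this yields

$$W\ge M/(100\lambda).\tag{8}$$

At time $\tau$ every block has weight at most $\max\{a,c\}\le m/45\le\nu_\tau$. So at that time $\nu^{(j)}\ge(U-u_j)/2\ge W/2$ for all $j$. Proposition 2 now gives

$$\nu_t\ge\min\{m/45,\,W/2\}\ge M/(200\lambda)\qquad\text{for }\tau\le t\le T.$$

*Two bounds on $\sigma$.* Choose $s\in[\tau,T]$ with $U_s=M$. Since $\nu\le U$ on $[\tau,T]$, equation (1) gives

$$4n\nu_T\le L_T^2\le L_s^2\le4nM^2/\nu_s\le800\,n\lambda M.$$

Also $4n\nu_T\le L_T^2\le m^2$. With $n\ge2m/3$, these two inequalities give

$$\sigma^2M\ge\frac m{300\lambda}\qquad\text{and}\qquad\sigma\ge\frac43.\tag{9}$$

*The small blocks.* Apply Proposition 4 to $G$ and multiply by $c$. By (5), (7), (8) and $k\ge300$,

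$$|G|(\sigma-1)\le30+c\left(\frac{3k}W+\frac{4T}M\right)\le30+\frac{9ck^2\lambda}M.$$

Because $\sigma\ge\frac43$ and $r\ge360$, the left side is at least $r\sigma/8$, while $30\le r\sigma/16$. Therefore

$$\sigma M\le144\,(rc)\,(k/r)^2\lambda\le432\,\lambda^3me^{-\lambda}.$$

Together with (9), this gives $M=(\sigma M)^2/(\sigma^2M)=O(\lambda^7me^{-2\lambda})$.

*The large blocks.* On the other hand, Proposition 1 and (7) give

$$M=U_s\ge\frac m{150}\exp\left(-\frac{T+1}{K(K-6)}\right).$$

Hence $T+1\ge K(K-6)(2\lambda-7\ln\lambda-O(1))$. Since $k^2\ge K(K-6)\ge k^2-O(k+k^2/\lambda)$, we obtain $T\ge2k^2\lambda-O(k\lambda+k^2\ln\lambda)$. $\square$

The bound does not depend on repeated instances. For even $m\ge2k+2$, take the construction for $m/2$ examples and error $\max\{\varepsilon,2/m\}$. This changes $\ell$ by at most $\ln2$. Add $\lceil\log_2m\rceil$ variables and replace each example by two twins, which carry opposite vectors $\boldsymbol z$ and $-\boldsymbol z$ on the new variables. Use a different pair for each example, so that all $m$ instances are distinct. By induction, twins always have equal weight. So every new literal has error exactly $\frac12$ and gets coefficient $0$, and the bound of Theorem 5 still holds.

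## 4 A matching upper bound for the greedy choice

Apart from lower-order terms, the bound of Theorem 5 is attained by AdaBoost with Bias when it picks the one-sided literal of smallest error.

**Theorem 6.** *On any $m$ examples consistent with a $k$-literal disjunction, over any number of variables, this algorithm reaches error below $\varepsilon$ within $k(k+1)(\ell+2)$ iterations of two steps each.*

*Proof.* Assume that both labels occur and that no literal is consistent, since otherwise one iteration suffices. The first step makes $\nu'+u'=U-u\le m$, so afterwards $U\le2m$. A step on the constant sets $\nu=U$ and leaves $U$ unchanged. Thus every iteration ends with $\nu=U$ and $L^2=4nU\le m^2$.

In each later iteration, the chosen literal covers the largest possible fraction $p$ of the positive weight. The literals of the target cover all positives, so $p\ge1/k$. Here $\xi=\frac{1+p}{1-p}$, and so

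$$U'=\left(1-\frac{2p^2}{1+p}\right)U\le\exp\left(-\frac2{k(k+1)}\right)U.\tag{10}$$

After $1+\lceil k(k+1)(\ell+1)\rceil$ iterations we therefore have $U<me^{-2\ell}$ and $L<me^{-\ell}$. If $\ell=\ln\frac1\varepsilon$, then $L<\varepsilon m$ and we are done.

Otherwise $\ell\ge\frac12\ln\frac1\varepsilon$ and $\ell\ge\ln\frac mk$, so from now on $U<\varepsilon m$ and $nU<k^2/4$. If the negatives are wrong at the end of an iteration, then $n\le\nu=U<\varepsilon m$ by (2). So the error is below $\varepsilon$ as soon as an iteration ends with all positives correct.

If some positive is wrong, its weight is at least $\sqrt{U/n}$ by (2), and a literal of the target covers it. The next iteration then has $p^2\ge1/(nU)$. By (10), it decreases $nU$ by at least $nUp^2\ge1$. This happens at most $k^2/4$ times. Finally, $2+k^2/4\le k(k+1)$. $\square$

Let $T^*(k,m,\varepsilon)$ be the length of the shortest run that reaches error below $\varepsilon$, maximized over all sets of $m$ examples consistent with a $k$-literal disjunction. Consistency is the case $\varepsilon=1/m$, where $\ell\ge\frac12\ln k$. Theorems 5 and 6 give the following.

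**Corollary 7.** *As $k,\ell\to\infty$, we have $T^*(k,m,\varepsilon)=(2+o(1))k^2\ell$. In particular, as $k\to\infty$, uniformly in $m>k$,*

$$T^*(k,m,1/m)=(1+o(1))\cdot\begin{cases}k^2\ln m,&m\le k^2,\\ 2k^2\ln(m/k),&m\ge k^2.\end{cases}$$

*For AdaBoost with Bias, the corresponding number of iterations is asymptotically half as large.*

## 5 Other updates with hypotheses of smallest error

Now let the weak learner return a member of the whole pool with smallest error under $D_t$, with ties broken arbitrarily. Call a deterministic booster *black-box* if $D_t(i)$ depends on $i$ only through $y_i,h_1(\boldsymbol x_i),\dots,h_{t-1}(\boldsymbol x_i)$, and its final hypothesis is some function of $h_1(\boldsymbol x),\dots,h_T(\boldsymbol x)$. It has *tilt at most $\beta$* if every distribution given to the weak learner puts at most $1+\beta$ times as much weight on the negatives as on the positives.

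From a balanced start, AdaBoost with Bias and InfoBoost have tilt $0$. So does the Totally Corrective Algorithm [KW99] when the constant is among its constraints. The following lower bound uses independent noisy copies of the label, an idea of Freund [Fre95]. We choose the noise so that these copies always beat the literals of the target. Unlike the sets of Section 3, the example set here is exponentially large.

**Theorem 8.** *Let $k\ge4$, $0\le\beta\le1$ and $0<\varepsilon\le\frac18$. In the worst case over example sets of any size that are consistent with a $k$-literal disjunction, the best black-box booster with tilt at most $\beta$ needs*

$$\Theta\left(\frac{k^2}{1+k\beta}\,\ln\frac1\varepsilon\right)$$

*calls to the weak learner to reach error below $\varepsilon$.*

*Proof.* For the lower bound, let $f=1/(4+\lceil k\beta\rceil)$ and $g=f+2/k\le\frac34$. Then $g-(1+\beta)f>1/k$. Draw the label uniformly. A positive example has exactly one of $X_1,\dots,X_k$ equal to $+1$, chosen uniformly, and a negative example has none. Add $d=\lceil k^2\ln\frac1\varepsilon\rceil$ *decoy* variables. Given the label, they are independent of each other and of the $X_j$. Each is $+1$ with probability $g$ on positives and $f$ on negatives. All probabilities are rational, so this is the uniform distribution on a finite example set.

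Consider a booster that makes $T\le d$ calls. We show by induction that it never receives $\pm X_j$. At each call some decoy is still unused. By the induction hypothesis and independence, this decoy and the $X_j$ have their original conditional distributions, given the label, under $D_t$. Let $P>0$ and $Q\le(1+\beta)P$ be the weights of the positives and negatives. The decoy has error $P(1-g)+Qf<P(1-1/k)$, and the right side is the error of $X_j$. The literal $-X_j$ has error $Q+P/k$, which exceeds that of the constant $+1$. This completes the induction.

So the final hypothesis depends on at most $T$ decoys. Let $B=\sqrt{fg}+\sqrt{(1-f)(1-g)}$. Then

$$1-B=\tfrac12(\sqrt g-\sqrt f)^2+\tfrac12(\sqrt{1-f}-\sqrt{1-g})^2\le\frac{(g-f)^2}8\left(\frac1f+\frac1{1-g}\right)\le\frac{9+k\beta}{2k^2}<\frac12.$$

Let $\pi_+$ and $\pi_-$ be the distributions of $T$ decoys under the two labels. By Cauchy–Schwarz, the error is at least

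$$\tfrac12\sum\min\{\pi_+,\pi_-\}\ge\tfrac14\left(\sum\sqrt{\pi_+\pi_-}\right)^2=\tfrac14B^{2T}\ge\tfrac14e^{-2T(9+k\beta)/k^2}.$$

Thus error below $\varepsilon$ requires $T>\frac{k^2}{18+2k\beta}\ln\frac1{4\varepsilon}$. This inequality also holds if $T>d$.

For the upper bound, run InfoBoost, starting with a step on the constant. Its distribution is then always balanced. Before each call, multiply the negative weights by $1+\beta$ and normalize, for that call only. Suppose the returned hypothesis is $+1$ on a fraction $g$ of the positive weight and a fraction $f$ of the negative weight. It is at least as good as the best literal of the target, so $g-(1+\beta)f\ge1/k$. Hence $g-f\ge1/k$ and $(g-f)/g\ge\max\{1/k,\beta/2\}$. The normalization factor of InfoBoost is therefore

$$Z_t=\sqrt{fg}+\sqrt{(1-f)(1-g)}\le1-\frac{(g-f)^2}{8g}\le1-\frac{1+k\beta}{24k^2}.$$

The training error of InfoBoost is at most $\prod_tZ_t$ [Asl00], where infinite coefficients are read as a decision list [HW03, Section 4]. So $1+\lfloor\frac{24k^2}{1+k\beta}\ln\frac1\varepsilon\rfloor$ calls suffice. $\square$

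The case $\beta=0$ is compatible with the $O(k\log m)$ bound of [HW03] for InfoBoost. That bound selects hypotheses by smallest $Z_t$, or among the one-sided ones. Theorem 8 shows that selection by smallest error does not give a rate linear in $k$.

**Conclusion:** On disjunctions, the update of AdaBoost by itself forces $\Theta(k^2\log m)$ steps in the worst case. No choice of weak hypotheses and no learning rates in $[0,1]$ improve even the leading constant achieved by the greedy one-sided choice with a bias step. Our proofs do not cover learning rates above $1$, and they do not determine the lower-order terms in Corollary 7.
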